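\documentclass[12pt, letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand\gss{\mathcal{G}}
\newcommand\Ex{\mathbb{E}}
\newcommand\cE{\mathcal{E}}
\newcommand\cK{\mathcal{K}}
\newcommand\cR{\mathcal{R}}
\newcommand\cW{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Near-optimal control of Markovian jump linear systems in logarithmically many rounds: The iteration complexity of Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning based on value iteration can need a number of iterations proportional to the effective horizon $\kappa$, the largest ratio of the cost-to-go to the current state cost. This paper determines how far that number can be reduced for discrete-time Markovian jump linear systems. The weights are positive definite, the transition probabilities are known, and data and arithmetic are exact. We first study policy iteration, measuring $\kappa$ at the stabilizing initial policy. With one mode and $m$ inputs, it reaches relative accuracy $\varepsilon$ in $O(\log\kappa\,\log(m\kappa/\varepsilon))$ iterations. With jumps it can need $\Omega(\kappa^{1/10})$ iterations, even for three states and one input. A learning rate of order $1/\log^2\kappa$ restores a polylogarithmic bound for any number of modes. We then give an algorithm that needs a bound $\kappa$ on the horizon of the optimal policy, but no stabilizing policy. It solves the coupled Riccati equations in $O(\log\kappa+\log\log(1/\varepsilon))$ rounds, each consisting of $O(\log\kappa)$ parallel policy evaluations. These counts do not depend on the number of modes or on the dimensions. Finally, every method that applies a common update rule to all modes, in a sense made precise in the paper, needs $\Omega(\log\kappa)$ rounds.
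\end{abstract}

\section{Introduction}
A Markovian jump linear system (MJLS) is a linear plant whose matrices are selected at each step by a Markov chain. Its linear quadratic regulator (LQR) is given by coupled algebraic Riccati equations (CARE), one for each mode \citep{costa}. These equations are solved by iteration, whether the designer starts from a model or from data. \citet{badfar} proposed a Q-learning algorithm that reproduces value iteration from input-state data, and proved that it converges without a stabilizing initial policy. They did not bound the number of iterations.

The natural scale for that number is the effective horizon $\kappa$, the largest ratio of the cost-to-go to the current state cost. It is large for plants that are weakly actuated, finely sampled, or close to losing stabilizability. Value iteration can need order $\kappa$ steps. For a single mode, doubling algorithms reach horizon $2^j$ in $j$ steps \citep{anderson,liu}. Their stochastic counterpart works with matrices whose size grows from step to step \citep{guoliang}. The CARE can also be written as a semidefinite program \citep{aitrami}, but the standard iteration bound for interior-point methods grows with the square root of the number of modes.

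The main alternative is policy iteration, which is Newton's method for the Riccati equation \citep{kleinman,hewer,damm} and underlies much of the work on model-free LQR \citep{bradtke}. It is quadratically convergent near the solution, and its asymptotic rate in critical cases has been analyzed \citep{guolancaster}. Far from the solution, the guarantees known to us give iteration counts that are polynomial in the conditioning of the problem, both for one mode \citep{fazel} and for an MJLS \citep{jansch}. A stabilizing initial policy can be found by gradually removing a discount \citep{lamperski}, and the bound of \citet{perdomo} for this procedure is again polynomial. In neighboring problems, Newton's method is globally fast for probabilistic polynomial equations \citep{esy}, whereas policy iteration can be very slow for Markov decision processes \citep{fearnley}. We know of no earlier result that places quadratic control on either side.

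This paper shows that the answer depends on the presence of jumps, and that their effect can be removed. Throughout, the weights are positive definite, the transition probabilities are known, and data and arithmetic are exact. The contributions are as follows.
\begin{enumerate}
\item For one mode and $m$ inputs, policy iteration from any stabilizing policy of horizon at most $\kappa$ reaches relative accuracy $\varepsilon$ in $O(\log\kappa\,\log(m\kappa/\varepsilon))$ iterations (Theorem~\ref{th:one}).
\item With jumps, the same algorithm can need $\Omega(\kappa^{1/10})$ iterations to come within a factor two of the optimal cost. The examples have three states and one input, and their number of modes grows polynomially (Theorem~\ref{th:slow}).
\item With a learning rate of order $1/\log^2\kappa$, it needs only $O(\log^2\kappa\,\log(\kappa/\varepsilon))$ iterations on every MJLS (Theorem~\ref{th:rate}).
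\item Given a bound $\kappa$ on the horizon of the optimal policy, and no stabilizing policy, Algorithm~\ref{alg} needs $O(\log\kappa+\log\log(1/\varepsilon))$ rounds of $O(\log\kappa)$ parallel policy evaluations (Theorem~\ref{th:main}). The constants are absolute. The order $\log\kappa$ of the number of rounds is optimal among the mode-wise methods of Definition~\ref{def:local} (Theorem~\ref{th:lower}).
\end{enumerate}

Section~\ref{sec:background} states the problem. Section~\ref{sec:pi} treats policy iteration, and Section~\ref{sec:q} develops the two faster algorithms. Section~\ref{sec:lower} proves the lower bound on rounds, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notation:} An $N$-matrix is a list $X=(X_1,\dots,X_N)$. Sums of $N$-matrices and semidefinite inequalities $X\preceq Y$ are read mode by mode. We write $M[x]=x^TMx$, with the conjugate transpose if $x$ is complex. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We always take $\kappa\ge2$, and target accuracies satisfy $0<\varepsilon\le1/2$.

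\section{Background and problem statement}\label{sec:background}
This section recalls the optimal controller and specifies what is counted.

\subsection{System description}
Consider the system
\begin{equation}
\gss:\quad x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\qquad x_k\in\mathbb{R}^n,\quad u_k\in\mathbb{R}^m,
\end{equation}
where $\theta_k\in\{1,\dots,N\}$ is a Markov chain with transition probabilities $p_{ij}$. The state and the mode are measured. The stage cost is $r_i(x,u)=Q_i[x]+R_i[u]$, and the total cost is
\[
J=\sum_{k\ge0}\Ex\, r_{\theta_k}(x_k,u_k).
\]
A gain $K$ is \emph{stabilizing} if the policy $u_k=-K_{\theta_k}x_k$ gives $\sum_k\Ex\|x_k\|^2<\infty$ from every initial state and mode.

\begin{assumption}\label{as:1}
All $Q_i$ and $R_i$ are positive definite, and a stabilizing gain exists.
\end{assumption}

This assumption is in force throughout. Put $\cE_i(X)=\sum_jp_{ij}X_j$. The cost of a stabilizing gain $K$ from $(x,i)$ is $P^K_i[x]$, where $P^K$ is the unique solution of the linear equations
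\begin{equation}\label{eq:lyap}
P_i^K=Q_i+K_i^TR_iK_i+(A_i-B_iK_i)^T\cE_i(P^K)(A_i-B_iK_i).
\end{equation}
Solving \eqref{eq:lyap} is called a \emph{policy evaluation}.

\subsection{Model-based optimal controller}
Write $x^+=A_ix+B_iu$. A symmetric $N$-matrix $X$ defines the Q-function $r_i(x,u)+\cE_i(X)[x^+]$. Its kernel, as a quadratic form in $(x,u)$, is denoted by $H_i(X)$. Set
\[
\Delta_i(X)=R_i+B_i^T\cE_i(X)B_i,\qquad \cK_i(X)=\Delta_i(X)^{-1}B_i^T\cE_i(X)A_i .
\]
If $\Delta_i(X)\succ0$, the greedy input $u=-\cK_i(X)x$ minimizes the Q-function. Denote the minimum by $\cR_i(X)[x]$, and let $W(X)=X-\cR(X)$ be the residual. Completing the square gives
\begin{equation}\label{eq:square}
r_i(x,u)+\cE_i(X)[x^+]-X_i[x]=\Delta_i(X)[u+\cK_i(X)x]-W_i(X)[x].
\end{equation}

\begin{theorem}[{\citealt[Chapter 4 and Appendix A]{costa}}]
Under Assumption~\ref{as:1}, the CARE $P=\cR(P)$ have a unique positive semidefinite solution. The gain $K^*=\cK(P)$ is stabilizing, $P=P^{K^*}$, and $P_i[x]$ is the least cost from $(x,i)$ over all causal inputs.
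\end{theorem}

\subsection{Problem statement}
\begin{definition}
A stabilizing gain $K$ has \emph{horizon at most $\kappa$} if $P^K\preceq\kappa Q$. It is \emph{$\varepsilon$-optimal} if $(1-\varepsilon)P^K\preceq P$.
\end{definition}

Both notions are independent of coordinates. The problem is to find an $\varepsilon$-optimal gain with few policy evaluations. A \emph{round} is a set of evaluations that are all specified before any of them is solved.

\begin{remark}
Value iteration $X^{j+1}=\cR(X^j)$ with $X^0=0$ can need order $\kappa$ steps. Take $N=A=B=Q=1$ and $R=L^2$. Then $P\le L+1$, while $X^j\le j$ and $\cK(X^j)\le j/L^2$. A gain $K\in(0,1)$ costs at least $1/(2K)$. Hence $1/2$-optimality requires $j\ge(L-1)/4$.
\end{remark}

As in \citet{badfar}, the algorithms can be run from data.

\begin{assumption}\label{as:2}
The weights and transition probabilities are known. For each mode $i$, recorded pairs $(x_k,u_k)$ form the columns of a matrix $Z_i$ of rank $n+m$, and their successor states form the columns of $Z_i^+$.
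\end{assumption}

The kernel $H_i(X)$ is then the unique solution $H_i$ of
\begin{equation}\label{eq:data}
Z_i^TH_iZ_i=Z_i^T\diag(Q_i,R_i)Z_i+(Z_i^+)^T\cE_i(X)Z_i^+,
\end{equation}
and $\cK_i(X)=(H_i^{uu})^{-1}H_i^{ux}$. Substituting
\[
X_j=\begin{bmatrix}I\\-K_j\end{bmatrix}^TH_j\begin{bmatrix}I\\-K_j\end{bmatrix}
\]
turns \eqref{eq:data} into a linear system for the kernels that is equivalent to \eqref{eq:lyap}. One dataset therefore serves every evaluation. Such exact data also determine $A_i$ and $B_i$, so our results apply equally to Q-learning and to the model-based solution of the CARE.

\section{Policy iteration for MJLS}\label{sec:pi}
In this section we prove that policy iteration is globally fast for one mode, and then construct jump systems on which it stalls.

\subsection{Policy iteration algorithm}
Starting from a stabilizing gain $K^0$, the algorithm is
\begin{equation}\label{eq:pi}
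K^{j+1}=\cK(P^{K^j}).
\end{equation}
Two elementary lemmas are used in all the convergence proofs.

\begin{lemma}\label{lem:1}
Let $X\succeq0$ and $0\le\gamma<1$. Suppose that the left side of \eqref{eq:square} is at most $\gamma Q_i[x]$ whenever $u=-K_ix$. Then $K$ is stabilizing and $(1-\gamma)P^K\preceq X$. In particular, this holds for $K=\cK(X)$ if $W(X)\succeq-\gamma Q$.
\end{lemma}
\begin{proof}
Sum the inequality along the closed loop and take expectations. Since $Q_i[x]\le r_i(x,u)$, we get $(1-\gamma)\sum_{k<T}\Ex\,r_{\theta_k}(x_k,u_k)\le X_{\theta_0}[x_0]$ for every $T$.
\end{proof}

Every stabilizing $K$ satisfies $W(P^K)\succeq0$. Thus the iterates of \eqref{eq:pi} are stabilizing, and $P\preceq P^{K^{j+1}}\preceq P^{K^j}$.

For symmetric $X$, let $\|X\|_Q$ be the least $\delta$ with $-\delta Q\preceq X\preceq\delta Q$.

\begin{lemma}\label{lem:2}
Let $P\preceq\kappa Q$, and let $X$ be symmetric.
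\begin{enumerate}
\item[(a)] Suppose that $P\preceq X\preceq\kappa Q$ and $\Delta(X)-\Delta(P)\preceq\phi\Delta(X)$, where $\kappa^2\phi<1$. Then $\cK(X)$ is $\kappa^2\phi$-optimal.
\item[(b)] Suppose that $\|X-P\|_Q\le\delta$, where $8\kappa\delta^2\le1$. Then $K=\cK(X)$ is well defined and $4\kappa\delta^2$-optimal, and $\|P^K-P\|_Q\le8\kappa^2\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (b), $Q\preceq P$ gives $-\delta P\preceq X-P\preceq\delta P$, so $\Delta(X)\succeq(1-\delta)\Delta(P)\succ0$.

Fix $x$ and $i$. Put $y=(\cK_i(X)-K_i^*)x$, $x'=(A_i-B_iK_i^*)x$ and $E=\cE_i(X-P)$. The definitions of the two gains give $\Delta_i(X)y=B_i^TEx'$. Hence
\[
\Delta_i(X)[y]=(B_iy)^TEx'.
\]
We also have $\cE_i(P)[x']\le P_i[x]\le\kappa Q_i[x]$.

In case (a), $0\preceq E\preceq\kappa\cE_i(P)$ and $E[B_iy]\le\phi\Delta_i(X)[y]$. The Cauchy--Schwarz inequality gives $\Delta_i(P)[y]\le\Delta_i(X)[y]\le\kappa^2\phi\,Q_i[x]$.

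In case (b),
\[
(1-\delta)\Delta_i(P)[y]\le\delta\,\Delta_i(P)[y]^{1/2}(\kappa Q_i[x])^{1/2},
\]
so $\Delta_i(P)[y]\le4\kappa\delta^2Q_i[x]$.

In both cases, apply \eqref{eq:square} and Lemma~\ref{lem:1} with $P$ in place of $X$. The last claim follows from $(1-\gamma)^{-1}\le1+2\gamma$ for $\gamma\le1/2$.
\end{proof}

\subsection{Convergence proof for a single mode}
The proof measures progress by a log-determinant. It combines the return-difference identity of \citet{kalman} with Jensen's formula, which is the source of Bode's sensitivity integral. The frequency-domain view of Newton's method goes back to \citet{wilson}.

\begin{theorem}\label{th:one}
Let $N=1$, and let $K^0$ be stabilizing with horizon at most $\kappa$. Then the iterate $K^{j+1}$ of \eqref{eq:pi} is $\varepsilon$-optimal whenever
\[
j\ge(1+\ln\kappa)\ln(m\kappa^3/\varepsilon).
\]
\end{theorem}
\begin{proof}
Write $\Delta^j=\Delta(P^{K^j})$, $\Delta^*=\Delta(P)$ and $\phi_j=\ln\det\Delta^j-\ln\det\Delta^*$. Let $K=K^{j+1}$. For $|\zeta|=1$ and $w\in\mathbb{C}^m$, set
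\[
x=(\zeta I-A+BK)^{-1}Bw,\qquad u=w-Kx,\qquad \Psi(\zeta)[w]=r(x,u).
\]
Then $x^+=\zeta x$, so the two terms containing $X$ on the left of \eqref{eq:square} cancel.

Taking $X=P^{K^j}$ gives $\Psi(\zeta)[w]=\Delta^j[w]-W(X)[x]$. Since $0\preceq W(X)\preceq(\kappa-1)Q$, it follows that
\begin{equation}\label{eq:psi}
\Psi(\zeta)\preceq\Delta^j\preceq\kappa\Psi(\zeta).
\end{equation}
Taking $X=P$ gives $\Psi(\zeta)[w]=\Delta^*[S(\zeta)w]$, where
\begin{gather*}
S(\zeta)=I+(K^*-K)(\zeta I-A+BK)^{-1}B,\\
\det S(\zeta)=\frac{\det(\zeta I-A+BK^*)}{\det(\zeta I-A+BK)}.
\end{gather*}
Both polynomials are monic, with all roots in the open unit disc. Let $\langle\cdot\rangle$ denote the average over the unit circle. Jensen's formula gives $\langle\ln\det\Psi\rangle=\ln\det\Delta^*$.

By Parseval's identity, $\langle\Psi\rangle[w]$ is the cost of applying $u_0=w$ at $x_0=0$ and then following $K$. Thus $\langle\Psi\rangle=\Delta^{j+1}$.

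By \eqref{eq:psi}, each eigenvalue $\mu$ of $(\Delta^j)^{-1}\Psi(\zeta)$ lies in $[1/\kappa,1]$. On this interval,
\[
-\ln\mu\le(1-\ln\mu)(1-\mu)\le(1+\ln\kappa)(1-\mu).
\]
Summing over the eigenvalues and averaging, we obtain
\[
\phi_j\le(1+\ln\kappa)\tr\big(I-(\Delta^j)^{-1}\Delta^{j+1}\big)\le(1+\ln\kappa)(\phi_j-\phi_{j+1}),
\]
where the second step uses $1-t\le-\ln t$. Hence $\phi_j\le\phi_0e^{-j/(1+\ln\kappa)}$. Also $\phi_0\le m\ln\kappa$, because $P^{K^0}\preceq\kappa P$.

The eigenvalues of $(\Delta^j)^{-1}\Delta^*$ lie in $(0,1]$ and have product $e^{-\phi_j}$, so each is at least $1-\phi_j$. Lemma~\ref{lem:2}(a) with $\phi=\phi_j$ completes the proof.
\end{proof}

\subsection{Slow convergence under Markovian jumps}
The construction rests on overshooting. Suppose that a cost $v^2+(s-y)^2$ is paid at every step, where $s$ is constant, $v$ is the input, and $y$ is the previous input. The best constant input is $s/2$. The policy $v=\varrho y$ produces the input $0$ when started from $y=0$. If $\varrho$ is close to one, a greedy step replaces this policy by $v\approx s$, which costs almost as much. We arrange many such modes in a chain, so that each overshoots just as the one below it is corrected. Additional cost terms keep each policy unchanged until its turn.

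Fix an integer $L\ge1$, and put
\[
\eta=\frac1{4L},\quad \beta=1-\eta^2,\quad \varrho=\frac1{1+\eta},\quad \omega=\frac{2(1-\eta)}{2-\eta^2},\quad g=\frac\eta\omega .
\]
Let $d_0=\omega^{-2}$ and $d_i=\eta^2$ for $i\ge1$. Since $1-\eta\le\omega\le1$ and $\eta\le1/4$,
\begin{equation}\label{eq:d}
d_0\ge1,\qquad d_0+L\eta^2\le(1-\eta)^{-2}+\eta/4\le1+1/L .
\end{equation}
Define $\xi_a=0$ for $a<0$, and
\[
\xi_0=1,\qquad \xi_{a+1}=\sum_{i=0}^ad_i\xi_{a-i}\quad(a\ge0),\qquad b_i=1-\sum_{l=0}^{i-2}d_l\quad(i\ge1).
\]
By \eqref{eq:d}, $1\le\xi_a\le e$ for $0\le a\le L$, and $|b_i|\le1$ for $i\le L$. Finally, define quadratic forms in three scalars $(s,y,v)$ by
\begin{align*}
F_0&=\frac{(v-\varrho y)^2}{1-\varrho}+y^2-\beta v^2, & F&=\eta^4s^2+10\eta^{-4}F_0,\\
D_0&=(gs-y)^2, & D_i&=F-d_{i-1}(y^2-2gsy)-b_iv^2
\end{align*}
for $1\le i<L$. Note that $D_i(1,0,0)=\eta^2d_i$ for every $i$.

\begin{lemma}\label{lem:forms}
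The forms $D_i$ are positive semidefinite, and
\begin{equation}\label{eq:Dsum}
\sum_{i<L}D_i\le\eta^2(1+2/L)s^2+\Gamma(y^2+v^2),\qquad 1\le\Gamma=O(L^6).
\end{equation}
Put $T_a=v^2+\sum_{i=0}^a\xi_{a-i}D_i$. For $1\le a<L$ we have $T_a=c_as^2+c_a'F_0$, with $c_a,c_a'>0$.
\end{lemma}
\begin{proof}
By convexity, $v^2\le\varrho y^2+(v-\varrho y)^2/(1-\varrho)$. Hence
\[
F_0\ge(1-\varrho)y^2+(1-\beta)v^2\ge\eta^2(y^2+v^2).
\]
For $i\ge1$, the bounds $d_{i-1}\le2$ and $g\le4\eta/3$ give
\[
|D_i-F|\le2y^2+6\eta|sy|+v^2\le\eta^4s^2+(9\eta^{-2}+2)y^2+v^2\le F.
\]
Thus $0\le D_i\le2F$. We also have $D_0\le(1+\eta)\eta^2d_0s^2+(1+1/\eta)y^2$ and $F_0\le O(L)(y^2+v^2)$. Adding these bounds and using \eqref{eq:d} proves \eqref{eq:Dsum}.

The generating series of the sequences satisfy $\xi(t)=1/(1-td(t))$ and $b(t)=t(1-td(t))/(1-t)$. Therefore $\sum_{i=1}^ab_i\xi_{a-i}=1$ for $a\ge1$. Also $\sum_{i=1}^ad_{i-1}\xi_{a-i}=\xi_a$. These two identities give
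\[
T_a=\xi_ag^2s^2+(\xi_0+\dots+\xi_{a-1})F.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:slow}
For every $L\ge1$, there is an MJLS with $n=3$, $m=1$, an ergodic chain of $O(L^2)$ modes, and positive definite weights that has the following property. For some stabilizing gain $K^0$ of horizon $O(L^{10})$, none of the iterates $K^0,\dots,K^L$ of \eqref{eq:pi} is $1/2$-optimal.
\end{theorem}
\begin{proof}
\emph{Step 1: the system.} The state is $x=(s,y,z)^T$ and the input is $v$. There are main modes $h=0,\dots,L$, and link modes $(h,i,l)$ with $0\le i<h\le L$ and $l=1,2,3$.
\begin{itemize}
\item In main mode $0$, $x^+=0$ and the next mode is uniform over all modes.
\item In main mode $h\ge1$, $x^+=\sqrt{2\beta}\,(s,v,y)^T$. The chain stays at $h$ with probability $1/2$, and moves to each link $(h,i,l)$ with probability $1/(6h)$.
\item In link $(h,i,l)$, $x^+=(\ell_{hil}(x),0,0)^T$ and the next mode is $h-1-i$.
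\end{itemize}
By Lemma~\ref{lem:forms}, the linear forms $\ell_{hil}$ can be chosen so that
\[
\frac{\beta}{3h}\sum_{l=1}^3\ell_{hil}(s,v,y)^2=D_i(s,y,v).
\]
The chain is irreducible and aperiodic.

\emph{Step 2: policy iteration for the auxiliary stage cost $v^2$.} Let $K^0$ be the policy $v=s$ in main mode $0$, $v=\varrho y$ in the other main modes, and $v=0$ in the links. In the links and in mode $0$, the input does not affect $x^+$, so every greedy step gives $v=0$ there. We claim that in main mode $h\ge1$ the policy $K^j$ is
\begin{equation}\label{eq:claim}
v=\varrho y\quad(j<h),\qquad v=\eta s\quad(j=h),\qquad v=0\quad(j>h).
\end{equation}
All these policies are stabilizing. Indeed, the second moment carried by $t$ consecutive stays in a main mode is $O(\beta^t)$ times its initial value, and the main index decreases after each exit until the state becomes zero.

Under the claimed policy $K^j$, the value in main mode $h$ is a form $\Pi_h^j(s,y)$. Put $V_h^j=\Pi_h^j(1,0)$. For $h\ge1$, the Q-function is
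\begin{equation}\label{eq:Qh}
v^2+\sum_{i<h}V^j_{h-1-i}D_i(s,y,v)+\beta\,\Pi^j_h(s,v).
\end{equation}

We first show that $V_h^j=\xi_{h-j}$, by induction on $h$. This is clear for $h=0$. If $j\ge h\ge1$, the sum in \eqref{eq:Qh} vanishes. So $\Pi_h^j=\eta^2s^2/(1-\beta)=s^2$ for $j=h$, and $\Pi_h^j=0$ for $j>h$. If $j<h$, the first two terms of \eqref{eq:Qh} add up to $T_a$, with $a=h-1-j$. Starting from $y=0$, both $y$ and $v$ remain zero, so $V_h^j=T_a(1,0,0)/\eta^2=\xi_{a+1}$.

It remains to check that minimizing \eqref{eq:Qh} gives the claimed $K^{j+1}$. There are three cases.

If $j\le h-2$, Lemma~\ref{lem:forms} shows that $\Pi_h^j=c_as^2/\eta^2+c_a'y^2$, and that \eqref{eq:Qh} equals
\[
\Pi_h^j(s,y)+\frac{c_a'}{1-\varrho}(v-\varrho y)^2 .
\]
The policy is therefore unchanged.

If $j=h-1$, the stage form is $T_0=v^2+(gs-y)^2$. Summing geometric series gives
\[
\Pi_h^j=\frac{g^2s^2}{1-\beta}-\frac{2gsy}{1-\beta\varrho}+\frac{(1+\varrho^2)y^2}{1-\beta\varrho^2}.
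\]
Since $1-\beta\varrho=\eta$ and $1-\beta\varrho^2=2\eta/(1+\eta)$, the minimizer is
\[
v=\frac{\beta(1-\beta\varrho^2)}{(1+\beta)(1-\beta\varrho)}\,gs=\omega gs=\eta s.
\]

If $j\ge h$, then $\Pi_h^j$ does not depend on $y$, and the minimizer is $v=0$. This proves \eqref{eq:claim}.

\emph{Step 3: positive definite weights.} Let $\lambda=\eta^3$, $c=8e^5\Gamma$ and $\mu_h=(1+1/L)^{5h}\in[1,e^5]$. Define a positive definite $N$-matrix $U$ by
\begin{align*}
U_h[x]&=\mu_hs^2+cy^2+z^2,\\
U_{(h,i,l)}[x]&=(1+1/L)\mu_{h-1-i}\,\ell_{hil}(x)^2+\lambda\|x\|^2.
\end{align*}
We claim that in every mode $\theta$,
\begin{equation}\label{eq:storage}
\cE_\theta(U)[x^+]\le(1-\lambda)U_\theta[x]+2cv^2.
\end{equation}
This is immediate in mode $0$. In a link it follows from $(1-\lambda)(1+1/L)\ge1$. In main mode $h\ge1$, the left side equals
\[
\beta(\mu_hs^2+cv^2+y^2)+(1+1/L)\sum_{i<h}\mu_{h-1-i}D_i+\beta\lambda(s^2+v^2+y^2).
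\]
Bound the sum by \eqref{eq:Dsum}. The resulting coefficients of $y^2$ and $v^2$ are at most $c/2$ and $2c$. The coefficient of $s^2$ is at most
\[
\mu_h\big(1-\eta^2+\eta^2(1+1/L)^{-2}\big)+\lambda\le\mu_h(1-2\eta^3)+\lambda\le(1-\lambda)\mu_h .
\]
This proves \eqref{eq:storage}.

Now use the stage cost
\[
4cv^2+U_\theta[x]-\cE_\theta(U)[x^+]\ \ge\ \lambda U_\theta[x]+2cv^2 .
\]
Completing the square writes it as $Q_\theta[x]+R_\theta u^2$, where $u=v+M_\theta x$, $Q\succeq\lambda U$ and $R\succ0$. We take $u$ as the input of the final system.

The terms containing $U$ telescope. Thus the value and the Q-function of each stabilizing policy equal $U_\theta[x]$ plus $4c$ times their auxiliary counterparts. Consequently, policy iteration still produces \eqref{eq:claim}, and $P=U$. At the state $(1,0,0)^T$ in main mode $L$, the cost of $K^j$ is $\mu_L+4c\,\xi_{L-j}>2\mu_L$ for $j\le L$. So $K^j$ is not $1/2$-optimal.

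Finally, $\Pi_h^0(1,0)\le e$, and \eqref{eq:Dsum} gives
\[
\Pi_h^0(0,1)\le\frac{1+2e\Gamma}{1-\beta\varrho^2}=O(L\Gamma).
\]
The auxiliary value of $K^0$ is therefore at most $O(L)U$ in the main modes. It is at most $eU$ in the links. Hence $P^{K^0}\preceq O(cL/\lambda)Q=O(L^{10})Q$.
\end{proof}

\section{Q-learning}\label{sec:q}
This section gives two algorithms whose iteration counts are polylogarithmic on every MJLS. The first is a small change to \eqref{eq:pi}. The second needs no stabilizing initial gain and uses only logarithmically many rounds.

\subsection{Q-learning with a learning rate}
Given a stabilizing $K^0$ and a learning rate $\alpha\in(0,1)$, let $X^0=P^{K^0}$ and
\begin{equation}\label{eq:damped}
K^{j+1}=\cK(X^j),\qquad X^{j+1}=(1-\alpha)X^j+\alpha P^{K^{j+1}}.
\end{equation}
Since $H(X)$ is affine in $X$, this amounts to averaging the current kernel with the kernel of its greedy policy. Step-size control for Newton's method is classical; see \citet{benner} for Riccati equations. What is new here is the rate. Its proof uses the fact that taking the triangular part of a block matrix increases the norm by at most a logarithmic factor \citep{kwapien}.

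Let $X\succeq0$ and $W(X)\succeq0$. Define $\rho(X)$ as the least $\rho\ge0$ such that
\[
\sum_k\Ex\,W_{\theta_k}(X)[x_k]\le\rho J
\]
for every finite-cost trajectory with $x_0=0$. Here the initial mode is arbitrary, and $u_k$ is any function of $\theta_0,\dots,\theta_k$. This set of trajectories does not depend on $X$.

\begin{lemma}\label{lem:contract}
Let $0\preceq X\preceq\kappa Q$ and $W(X)\succeq0$. Put $K=\cK(X)$, $X'=(1-\alpha)X+\alpha P^K$ and $\tau=3+2\ln\kappa$. Then $P\preceq X'\preceq X$, $W(X')\succeq0$, and
\[
\rho(X')\le\Big(1-\alpha+\frac{\alpha^2\tau^2}{1-\alpha}\Big)\rho(X).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:1} shows that $K$ is stabilizing and $P\preceq P^K\preceq X$. We omit mode indices, and write $W$, $\Delta$, $\rho$ for the quantities at $X$. Set $w=u+Kx$.

By \eqref{eq:lyap}, the left side of \eqref{eq:square} with $P^K$ in place of $X$ vanishes at $w=0$. Hence, for some $N$-matrix $G$,
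\begin{equation}\label{eq:G}
r(x,u)+\cE(P^K)[x^+]-P^K[x]=\Delta(P^K)[w]+2w^TGx.
\end{equation}
Add $1-\alpha$ times \eqref{eq:square} to $\alpha$ times \eqref{eq:G}, and minimize over $w$. This gives
\[
W(X')=(1-\alpha)W+\alpha^2G^T\Delta(X')^{-1}G\succeq0.
\]
Since $\Delta(X')\succeq(1-\alpha)\Delta$, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_k\Ex\,\Delta^{-1}[Gx_k]\le\tau^2\rho J
\end{equation}
for every finite-cost trajectory with $x_0=0$.

Fix the initial mode. Because $K$ is stabilizing, these trajectories correspond bijectively to adapted sequences $w=(w_k)$ with $\|w\|^2:=\sum_k\Ex\,\Delta[w_k]<\infty$. On this Hilbert space, let $\cW$ be the self-adjoint operator of the form $\sum_k\Ex\,W[x_k]$. Summing \eqref{eq:square} gives
\begin{equation}\label{eq:energy}
\|w\|^2=J+\langle w,\cW w\rangle\le(1+\rho)J .
\end{equation}
Thus $\|\cW\|\le\sigma:=\rho/(1+\rho)$. Summing \eqref{eq:G} then gives
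\[
\langle w,\cW w\rangle=\sum_k\Ex\big((\Delta-\Delta(P^K))[w_k]-2w_k^TGx_k\big).
\]
View $\cW$ as a block matrix indexed by time, and let $\cW_d$ be its $d$th subdiagonal. The state $x_k$ is linear in $w_0,\dots,w_{k-1}$. So the strictly lower part $\sum_{d\ge1}\cW_d$ maps $w$ to the sequence $(-\Delta^{-1}Gx_k)_k$. We bound its near and far subdiagonals separately.

On the complexified space, let $\mathcal{U}_\varphi$ be the unitary operator that multiplies $w_k$ by $e^{\mathrm{i}k\varphi}$. Comparing blocks shows that
\[
\sum_{d=1}^D\cW_d=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\sum_{d=1}^De^{-\mathrm{i}d\varphi}\Big)\,\mathcal{U}_\varphi\cW\,\mathcal{U}_\varphi^*\,d\varphi .
\]
The scalar factor has modulus at most $\min(D,\pi/|\varphi|)$. Hence this operator has norm at most $\sigma(1+\ln D)$.

Next, let $w$ be supported at time $t$ and $\tilde w$ at time $t+d$, with state responses $x$ and $\tilde x$. For $k>t$, equation \eqref{eq:square} gives
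\[
\Ex X[x_{k+1}]+\Ex W[x_k]\le\Ex X[x_k]-\Ex Q[x_k]\le(1-1/\kappa)\,\Ex X[x_k].
\]
Also $\Ex X[x_{t+1}]\le\|w\|^2$. It follows that
\[
\sum_{k>t+d}\Ex W[x_k]\le\Ex X[x_{t+d+1}]\le e^{-d/\kappa}\|w\|^2.
\]
Since $\tilde x_k=0$ for $k\le t+d$, the Cauchy--Schwarz inequality gives
\[
|\langle\tilde w,\cW w\rangle|\le\sqrt\sigma\,e^{-d/(2\kappa)}\|\tilde w\|\,\|w\|.
\]
The blocks of $\cW_d$ occupy distinct rows and columns, so $\|\cW_d\|\le\sqrt\sigma\,e^{-d/(2\kappa)}$.

Choose $D=\lceil2\kappa\ln(2\kappa)\rceil\le2\kappa^2$. Then $\sum_{d>D}\|\cW_d\|\le\sqrt\sigma$, and the strictly lower part has norm at most $\sqrt\sigma(2+\ln D)\le\tau\sqrt\sigma$. By \eqref{eq:energy}, $\sigma\|w\|^2\le\rho J$. This proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{th:rate}
Let $K^0$ be stabilizing with horizon at most $\kappa$, and let
\[
0<\alpha\le\frac1{1+2(3+2\ln\kappa)^2}.
\]
For all $N$, $n$ and $m$, every gain generated by \eqref{eq:damped} is stabilizing, and $K^{j+1}$ is $\varepsilon$-optimal whenever $j\ge(2/\alpha)\ln(\kappa^3/\varepsilon)$.
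\end{theorem}
\begin{proof}
We have $0\preceq W(X^0)\preceq\kappa Q$, so $\rho(X^0)\le\kappa$. Lemma~\ref{lem:contract} applies inductively and gives $\rho(X^j)\le\kappa(1-\alpha/2)^j$.

Apply \eqref{eq:energy} to a trajectory with an arbitrary first input and optimal inputs afterwards. This yields $\Delta(X^j)\preceq(1+\rho(X^j))\Delta(P)$. Lemma~\ref{lem:2}(a) with $\phi=\rho(X^j)$ completes the proof.
\end{proof}

\subsection{Formulation with a virtual input}
In the rest of this section we assume only that $P\preceq\kappa Q$. For $s>0$, consider the system
\[
\gss(s):\quad x^+=A_ix+B_iu+d,\qquad\text{with stage cost } r_i(x,u)+s\,\cE_i(Q)[d].
\]
The additional input $d\in\mathbb{R}^n$ is never applied to the plant. Penalized virtual inputs are familiar from trajectory optimization \citep{mao}. They require no new data: in \eqref{eq:data}, replace $Z_i$ by $\diag(Z_i,I)$, $Z_i^+$ by $[Z_i^+\ \ I]$, and $R_i$ by $\diag(R_i,s\cE_i(Q))$.

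Let $\cK^s$, $\cR^s$ and $P(s)$ be the greedy map, the Riccati map and the optimal value of $\gss(s)$. Since $d=0$ is allowed, $Q\preceq P(s)\preceq P\preceq\kappa Q$. Thus Lemma~\ref{lem:2} applies to every $\gss(s)$ with the same $\kappa$.

\begin{lemma}\label{lem:path}
The path $P(s)$ has the following properties.
\begin{enumerate}
\item[(a)] $\|P(s)-\cR^s(Q)\|_Q\le\kappa s$ for all $s>0$.
\item[(b)] $\|P(s)-P\|_Q\le\kappa^3/s$ for all $s>\kappa^2$.
\item[(c)] $P(s)$ is analytic on $(0,\infty)$, and $\|P^{(q)}(s)\|_Q\le q!\,\kappa s^{-q}$ for all $q\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Minimizing over $d$ gives
\[
\cR_i^s(Q)[x]=\min_u\Big\{r_i(x,u)+\frac{s}{1+s}\,\cE_i(Q)[A_ix+B_iu]\Big\}.
\]
The choice $d=-A_ix-B_iu$ sends the state to zero, so $P(s)\preceq(1+s)\cR^s(Q)$. Monotonicity gives $\cR^s(Q)\preceq P(s)\preceq\kappa Q$.

(b) Put $X=P(s)$. Since $Q\succeq X/\kappa$, for every $y$ we have
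\[
\min_d\big\{s\,\cE_i(Q)[d]+\cE_i(X)[y+d]\big\}\ge\frac{\cE_i(X)[y]}{1+\kappa/s}.
\]
Hence $\cR(X)\preceq(1+\kappa/s)X$, and $W(X)\succeq-(\kappa^2/s)Q$. Lemma~\ref{lem:1}, applied to $\gss$, gives $(1-\kappa^2/s)P\preceq X$. Together with $X\preceq P\preceq\kappa Q$, this proves (b).

(c) Fix $x$, $i$ and $s_0>0$, and let $f(s)=P_i(s)[x]$. The finite-cost trajectories $(x_k,u_k,d_k)$ from mode $i$, with arbitrary initial state, form a Hilbert space whose squared norm is the cost at $s_0$. Let $\mathcal V$ be the closed subspace on which $x_0=0$. The optimal trajectory $\chi$ from $x$ is orthogonal to $\mathcal V$, and $\|\chi\|^2=f(s_0)$.

The part of the cost paid for $d$ is the form of an operator $T$ with $0\preceq T\preceq I$. The cost at $s_0(1+t)$ is then the form of $I+tT$. Let $T_{\mathcal V}$ be the compression of $T$ to $\mathcal V$, and let $\psi$ be the projection of $T\chi$ onto $\mathcal V$. For $|t|<1$, minimizing over $\chi+\mathcal V$ gives
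\[
f(s_0(1+t))=\|\chi\|^2+t\langle\chi,T\chi\rangle-t^2\langle\psi,(I+tT_{\mathcal V})^{-1}\psi\rangle .
\]
Every Taylor coefficient in $t$ has modulus at most $\|\chi\|^2\le\kappa Q_i[x]$.
\end{proof}

\subsection{Implementation of algorithm}
By Lemma~\ref{lem:path}(c), the path can be extrapolated over a fixed relative distance in $s$, however large $\kappa$ is. Algorithm~\ref{alg} exploits this in a predictor-corrector continuation scheme \citep{allgower}. Polynomial extrapolation predicts the next values, and one policy-iteration step squares each prediction error.

\begin{algorithm}
\caption{Q-learning by continuation in the virtual input}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Parameters:} a bound $\kappa$ with $P\preceq\kappa Q$, and an accuracy $\varepsilon$.
\State $q:=\lceil\log_2(32\kappa^3)\rceil$, \ $h:=1/102$, \ $\bar s:=578^{-q}/2$.
\State $s_l:=\bar s(1+hl/q)$ and $X^{(l)}:=\cR^{s_l}(Q)$ for $l=1,\dots,q$.
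\While{$\bar s<32\kappa^5$}
\State Form the polynomial $\hat X$ of degree below $q$ with $\hat X(s_l)=X^{(l)}$.
\State Multiply $\bar s$ and every $s_l$ by $1+h$.
\For{$l=1,\dots,q$ in parallel}
\State $X^{(l)}:=$ the value of the gain $\cK^{s_l}(\hat X(s_l))$ in $\gss(s_l)$.
\EndFor
\EndWhile
\State Starting from $\cK(X^{(1)})$, run $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps of \eqref{eq:pi} on $\gss$.
\State \Return the last gain.
\end{algorithmic}
\end{algorithm}

Under Assumption~\ref{as:2}, every step can be carried out through \eqref{eq:data}. The constants are chosen to shorten the proof, and they lead to a large constant in the number of rounds.

\subsection{Convergence of algorithm}
\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold, and let $P\preceq\kappa Q$. Every gain evaluated by Algorithm~\ref{alg} is stabilizing for the system in which it is evaluated. The returned gain is $\varepsilon$-optimal for $\gss$. For all $N$, $n$ and $m$, the algorithm uses
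\[
O\big(\log\kappa+\log_2\log_2(1/\varepsilon)\big)
\]
rounds, and $O\big(\log^2\kappa+\log_2\log_2(1/\varepsilon)\big)$ policy evaluations in total.
\end{theorem}
\begin{proof}
We show that at every test of the loop condition,
\begin{equation}\label{eq:inv}
\|X^{(l)}-P(s_l)\|_Q\le\kappa\,578^{-q},\qquad l=1,\dots,q.
\end{equation}
Initially this is Lemma~\ref{lem:path}(a).

Assume \eqref{eq:inv}, and let $s$ be one of the next nodes. Then $s$ and all current nodes lie in $[\bar s,(1+3h)\bar s]$. The current nodes are spaced by $h\bar s/q$. The absolute values of their Lagrange basis polynomials at $s$ therefore add up to at most
\[
\sum_{l=1}^q\frac{(3q)^{q-1}}{(l-1)!\,(q-l)!}=\frac{(6q)^{q-1}}{(q-1)!}\le(6e)^q\le17^q .
\]
Apply the Lagrange remainder formula to each scalar function $P_i(\cdot)[x]$. By Lemma~\ref{lem:path}(c), extrapolation from exact values has error at most $\kappa(3h)^q=\kappa\,34^{-q}$ in the norm $\|\cdot\|_Q$. Since $578=17\cdot34$,
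\[
\|\hat X(s)-P(s)\|_Q\le\delta:=2\kappa\,34^{-q}.
\]
The choice of $q$ gives
\[
8\kappa^2\delta^2=\kappa\,578^{-q}\cdot32\kappa^3\,2^{-q}\le\kappa\,578^{-q}.
\]
In particular, $8\kappa\delta^2\le1$. Lemma~\ref{lem:2}(b) shows that the new gain is stabilizing and that \eqref{eq:inv} is preserved.

The loop runs $O(\log(\kappa^5\,578^q))=O(\log\kappa)$ times, with $q=O(\log\kappa)$ evaluations each time. On exit, \eqref{eq:inv} and Lemma~\ref{lem:path}(b) give
\[
\|X^{(1)}-P\|_Q\le\frac1{32\kappa^2}+\frac1{32\kappa^2}=\frac1{16\kappa^2}.
\]
Let $\delta_t$ be the error in the value after $t$ further evaluations on $\gss$. Lemma~\ref{lem:2}(b) gives $8\kappa^2\delta_t\le2^{-2^t}$ by induction. The corresponding greedy gain is $4\kappa\delta_t^2$-optimal, and $4\kappa\delta_t^2\le2^{-2^t}\le\varepsilon$ at the final step.
\end{proof}

\begin{remark}
A policy evaluation is a linear system with $Nn(n+1)/2$ unknowns. Such systems can be solved in polylogarithmic parallel arithmetic time \citep{csanky}. Given $\kappa$, an $\varepsilon$-optimal gain can thus be computed in parallel arithmetic time polynomial in $\log\kappa$, $\log(N(n+m))$ and $\log\log(1/\varepsilon)$, with polynomially many processors. By contrast, solving finite Markov decision processes is P-complete \citep{papadimitriou}.
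\end{remark}

\section{Lower bound analysis}\label{sec:lower}
A lower bound must restrict the method, since an unrestricted method could identify the model and solve it without any evaluation. We consider methods in which the modes exchange information only through evaluations.

\begin{definition}\label{def:local}
A \emph{mode-wise method} keeps a record for each mode $i$, initially $(A_i,B_i,Q_i,R_i)$. In each round it makes finitely many queries. A query assigns square matrices $F_i$ and $C_i$, of any common size, to each mode by applying one function to that mode's record. The equations
\[
Y_i=C_i+F_i^T\cE_i(Y)F_i
\]
must have a unique solution. At the end of the round, $Y_i$ and $\cE_i(Y)$ are appended to the record of mode $i$. The output gain $K_i$ is a function of the final record. These functions may be chosen with full knowledge of the system, but each must be the same for all modes.
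\end{definition}

Queries with $F=0$ give value iteration. The class also contains \eqref{eq:pi}, \eqref{eq:damped} and natural policy gradient, together with their variants that use global line searches, momentum or discount schedules. It contains Algorithm~\ref{alg}, with two extra rounds for initialization.

The following proof is an indistinguishability argument in the spirit of \citet{cfi}. Its two kinds of modes differ only in a correlation that a linear equation cannot detect.

\begin{theorem}\label{th:lower}
For every $L\ge1$, there is an MJLS satisfying Assumption~\ref{as:1}, with $n=2$, $m=1$, $N=10L+2$ and $P\preceq32\cdot4^L\,Q$, on which every mode-wise method needs at least $L$ rounds to return a $1/2$-optimal gain.
\end{theorem}
\begin{proof}
Write the state as $(s,y)$. There are two terminal modes $a_0$ and $b_0$. They have $A=B=0$ and jump to a uniformly chosen mode. We take $R=1$ everywhere, and $Q=I$ except that $Q_{a_0}=12\cdot4^L\,I$. For $h=1,\dots,L$, block $h$ consists of ten modes. Below, $\pi$ and $\pi'$ range over the letters $a,b$.
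\begin{itemize}
\item The four selector modes $(\pm,\pi)$ have $x^+=(s\pm y,0)$ and jump to $\pi_{h-1}$.
\item The four pair modes $(\pi,\pi')$ have $x^+=(s,u)$. They jump to $(+,\pi)$ or $(-,\pi')$ with equal probability.
\item The modes $a_h$ and $b_h$ have $x^+=(s,0)$. With equal probabilities, $a_h$ jumps to $(a,a)$ or $(b,b)$, and $b_h$ jumps to $(a,b)$ or $(b,a)$.
\end{itemize}

Let $V(\cdot)$ be the optimal cost from the state $(1,0)$. In pair mode $(\pi,\pi')$ of block $h$, the optimal Q-function at this state is
\begin{equation}\label{eq:pair}
2+2u^2+\tfrac12V(\pi_{h-1})(1+u)^2+\tfrac12V(\pi'_{h-1})(1-u)^2 .
\end{equation}
For $\pi=\pi'$ the minimizer is $u=0$. For $\pi\ne\pi'$ one may choose $u=\pm1$. Hence
\[
V(a_h)\ge V(a_{h-1})/2,\qquad V(b_h)\le5+2V(b_{h-1}).
\]
It follows that $V(a_h)\ge12\cdot4^L2^{-h}$ and $V(b_h)\le6\cdot2^h-5$. The input $u=0$ bounds both values by $12\cdot4^L+3h$. Therefore
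\[
P\preceq(1+24\cdot4^L+6L)Q\preceq32\cdot4^L\,Q.
\]

Call a block \emph{blind} if the records agree within each of four groups: its two $+$ selectors, its two $-$ selectors, its four pair modes, and $\{a_h,b_h\}$. Initially all blocks are blind.

In a blind block, a query assigns the same matrices $C$ and $F$ to all pair modes. So
\[
Y_{(\pi,\pi')}=C+\tfrac12F^T\big(Y_{(+,\pi)}+Y_{(-,\pi')}\big)F,
\]
and hence $Y_{(a,a)}+Y_{(b,b)}=Y_{(a,b)}+Y_{(b,a)}$. The modes $a_h$ and $b_h$ thus receive identical answers. If block $h+1$ is also blind, this equality passes to its selectors of each sign, and then to its pair modes. So block $h+1$ is still blind after the round. By induction, after $j$ rounds all blocks $h>j$ are blind.

After fewer than $L$ rounds, the pair modes $(a,b)$ and $(b,a)$ of block $L$ therefore receive the same gain. For every $u$, one of $(1+u)^2$ and $(1-u)^2$ is at least one. By \eqref{eq:pair}, the cost from $(1,0)$ in one of these two modes is at least $V(a_{L-1})/2\ge12\cdot2^L$. The optimal cost in both is at most $4+2V(b_{L-1})<6\cdot2^L$. So the gain is not $1/2$-optimal.
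\end{proof}

Theorems~\ref{th:main} and~\ref{th:lower} show that, at any fixed accuracy $\varepsilon\le1/2$, the best mode-wise method needs $\Theta(\log\kappa)$ rounds in the worst case.

\section{Conclusion}\label{sec:conclusion}
For positive definite weights and exact data, the CARE of an MJLS reduce to logarithmically many rounds of linear equations. The reduction needs a bound on the effective horizon but no stabilizing policy, and its number of rounds has the optimal order among mode-wise methods. Ordinary policy iteration is polylogarithmic in the horizon for one mode, but it can be polynomial once the plant has jumps. A suitable learning rate removes this slowdown.

Several questions remain open. We do not know the exact exponent in Theorem~\ref{th:slow}, whether a constant learning rate suffices in Theorem~\ref{th:rate}, or whether the total of $O(\log^2\kappa)$ evaluations can be reduced to $O(\log\kappa)$. The effect of noisy data on these iteration counts also remains to be studied.

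\end{document}
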